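# Latent Supervised Learning with Several Risk Groups: A Sharp Censoring Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent supervised learning recovers unobserved group labels from covariates and a surrogate outcome. We determine when this can be done in polynomial time for $K$ ordered risk groups separated by hyperplanes, with a right-censored survival time as the surrogate. Let $S_1>\cdots>S_K$ be the groups' survival probabilities at the end of the study, and let $\kappa$ be a lower bound on each patient's probability of complete follow-up. If $\kappa>\max_k S_{k+1}/S_{k-1}$, an iterated inverse regression recovers the number of groups, their boundaries and the hazard ratios in polynomial time. This holds for every covariate distribution and every conditionally independent censoring mechanism. If $\kappa\le\max_k S_{k+1}/S_{k-1}$, the problem remains statistically easy, but under the standard Learning With Errors assumption no polynomial-time method solves it. For a general ordered surrogate, the problem is tractable exactly when no group's surrogate distribution is a mixture of the others. Algorithms for unordered groups are also given.

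Keywords: Censoring; Change-Plane Model; Computational Complexity; Cox Model; Learning With Errors; Multi-class Classification; Sliced Inverse Regression; Survival Analysis.

## 1 Introduction

Wei and Kosorok (2013a) proposed learning a linear classifier from a surrogate variable when the labels themselves are never seen. In Wei and Kosorok (2013b) the surrogate is a censored survival time, and one hyperplane divides patients into two risk groups. That work was shaped by two obstacles: searching over hyperplanes is expensive, and censoring may depend on all the covariates. It closed by asking for a method that handles any number of groups and discovers that number from the data. We show that with three or more groups the two obstacles interact, and that the amount of censoring decides whether an efficient method exists.

Let $T$ be the lifetime, $C$ the censoring time and $X\in\mathbb R^p$ the covariate vector. We observe independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. The conditional hazard is

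$$h(t|x)=\exp\Big(\sum_{k=1}^{K-1}\beta_k1\{\omega_k^Tx\ge\gamma_k\}\Big)h_0(t),\qquad \beta_k>0. \tag{1}$$

The risk group of $x$ is $g(x)=1+\sum_k1\{\omega_k^Tx\ge\gamma_k\}$. The groups are *ordered*, meaning that the halfspaces are nested on the support of $X$. Thus the $k$th hyperplane separates the groups above $k$ from the rest. The hyperplanes need not be parallel. The model of Wei and Kosorok (2013b) is the case $K=2$.

Let $\tau$ be the end of the study. Write the cumulative hazard of group $k$ as $\theta_k\Lambda(t)$ with $\Lambda(\tau)=1$, so that $S_k=e^{-\theta_k}$ is its probability of surviving to $\tau$. Censoring may depend on $X$ in any way, subject to $P(C\ge\tau|X)\ge\kappa$. Define

$$\kappa^*=\max_{1<k<K}\frac{S_{k+1}}{S_{k-1}}, \tag{2}$$

with $\kappa^*=0$ when $K\le2$.

Our main result is that $\kappa^*$ is the exact boundary of polynomial-time estimation. Above it, one procedure works without knowledge of $K$, the hazards, the censoring mechanism or the covariate distribution. At or below it, an efficient procedure would break the standard assumption of lattice-based cryptography. For example, three groups with survival probabilities $0.8$, $0.6$ and $0.4$ have $\kappa^*=1/2$.

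The threshold has a simple origin. Suppose lower-risk patients are censored just fast enough that three adjacent groups leave the risk set at the same rate. The outcome of a middle-risk patient is then distributed as a mixture of the outcomes in the two neighboring groups. This requires the follow-up probability to fall to $S_{k+1}/S_{k-1}$. We prove that such a mixture can hide the two neighbors from every efficient algorithm, and that nothing else can.

### 1.1 Related work

Statistical theory for a single change plane is developed in Wei and Kosorok (2018), Deng et al. (2022) and Kang et al. (2022). Li et al. (2021) allow several parallel planes, and Tian and Tibshirani (2011) add up several axis-parallel rules. These papers do not address whether the groups can be recovered in time polynomial in $p$.

In learning theory, a single halfspace with randomly flipped labels can be learned in polynomial time under any covariate distribution (Blum et al., 1998). Kalai (2007) learns regression functions with nested halfspaces as level sets. He needs a Lipschitz condition, which Model (1) violates. Recent algorithms for multi-class and multi-index models assume Gaussian or log-concave covariates (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026).

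The closest work is Diakonikolas, Ma, Ren and Tzamos (2025). They prove a superpolynomial lower bound for three-class linear classification with random label noise, for particular noise matrices and for statistical query algorithms. The idea of letting one class imitate a mixture of others comes from their construction. Our lower bound applies to all polynomial-time algorithms and to every mixture relation. For ordered groups we also prove its converse, even when an unknown censoring mechanism makes the outcome distribution vary within a group.

Several tools are borrowed. Quadratic features of lattice ciphertexts were used by Klivans and Sherstov (2009). Randomly rescaled lattice samples were used by Diakonikolas et al. (2022), under a subexponential hardness assumption, for Massart noise. Our estimator uses the first two inverse regression moments (Li, 1991; Cook and Weisberg, 1991). It combines them with the multicalibration iteration of Hébert-Johnson et al. (2018) and the standardization of Tyler (1987) and Forster (2002), in the subspace form of Diakonikolas et al. (2021).

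### 1.2 Outline

Section 2 constructs the estimator, and Section 3 proves that it succeeds above the threshold. Section 4 proves hardness at and below the threshold. Section 5 treats other surrogates and unordered groups. Section 6 discusses what remains open.

## 2 Methodology

The method slices patients according to their currently fitted outcomes. Within each slice it standardizes the covariates and looks for a low-order moment that is correlated with the residual. Any such moment improves the fit, and the patients are then sliced again. We will show that when no such moment remains, nearly every slice consists almost entirely of one group.

Running time counts arithmetic operations, comparisons and square roots. On rational data, polynomial precision suffices.

### 2.1 Standardizing a slice

We use the following result of Diakonikolas et al. (2023), made deterministic by Dadush and Ramachandran (2024). Given nonzero $z_1,\ldots,z_n\in\mathbb R^{d'}$, a strongly polynomial algorithm returns either an invertible matrix $M$ with

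$$\frac1n\sum_{i=1}^n\frac{(Mz_i)(Mz_i)^T}{\|Mz_i\|^2}\succeq\frac{I}{2d'},$$

or a proper subspace $V$ containing more than a fraction $\dim(V)/d'$ of the points.

Put $d=p+1$ and $\bar x=(x,1)$. Apply this algorithm to the vectors $\bar x_i$ of the patients in a set $B\subset\mathbb R^p$. Whenever it returns a subspace, restrict to that subspace and repeat. The process ends with a subspace $V$ of some dimension $d'\ge1$, containing at least a fraction $d'/d$ of the points, and an invertible map $M:V\to\mathbb R^{d'}$. Define

$$u_B(x)=\frac{M\bar x}{\|M\bar x\|}\quad\text{if }\bar x\in V,\qquad u_B(x)=0\quad\text{otherwise}. \tag{3}$$

For every unit vector $v$, the sample mean of $(v^Tu_B)^2$ over $B$ is at least $1/(2d)$.

### 2.2 Iterated slicing

Let $\phi\in[0,1]^m$ be a vector of features of the outcome, and let $\mu(x)=E(\phi|X=x)$. The tuning parameters are a degree $D\ge2$, a mesh $\eta\le1/2$ with $1/\eta$ an integer, and a tolerance $\zeta\le\eta$. Put $\rho=\eta^{m+1}$ and $\xi=\rho\zeta$.

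We maintain a fit $f=(f_1,\ldots,f_m):\mathbb R^p\to[0,1]^m$, initially zero, and write $f_0\equiv1$. Partition $[0,1]^m$ into cubes of side $\eta$. A *slice* $B$ is the preimage of a cube under $f$, and $y^B$ denotes the lower corner of that cube. Each round uses two fresh batches of data.

1. Retain the slices that contain at least a fraction $2\rho$ of the first batch. Compute $u_B$ for each retained slice from that batch.

2. Consider all functions $\psi=1_Bf_ju_B^\alpha$, where $B$ is retained, $0\le j\le m$, and $u_B^\alpha$ is a monomial of degree at most $D$. For each $\psi$ and each $1\le i\le m$, let $\hat c$ be the mean of $\psi(X)\{\phi_i-f_i(X)\}$ over the second batch.

3. If some $|\hat c|$ exceeds $3\xi/4$, choose one such pair $(\psi,i)$. Replace $f_i$ by $f_i+\hat c\psi$, truncated to $[0,1]$, and start a new round. Otherwise stop.

The fit is evaluated at a new point by replaying the updates.

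### 2.3 The estimator for survival data

The inputs are a working accuracy $\epsilon_0\in(0,1)$ and the number $b$ of Assumption A3 below. Let $1/\nu=\lceil C_0db^{20}/\epsilon_0\rceil$, where $C_0$ is a large absolute constant, and let $J=\nu^{-2}$.

Using a pilot sample, cut $[0,\tau)$ into $J^2$ half-open intervals containing equal numbers of observed events, up to rounding. Among the first $J$ intervals, let $I_0$ be the one containing the fewest values of $Y$. Choose $I_1$ from the last $J$ intervals in the same way. Let $t_0$ and $t_1$ be their left endpoints.

Run Section 2.2 with $D=2$, $\eta=\zeta=\nu^5/d$ and

$$\phi=\big(1\{Y\ge t_0\},\ 1\{Y\ge t_1\},\ \delta1\{Y\in I_0\},\ \delta1\{Y\in I_1\},\ 1\{Y\in I_0\cup I_1\}\big).$$

Keep the retained slices with $y_5^B\le\nu$, and give each the score $\log(y_3^B/y_1^B)$. Sort the scores and cut the list at every gap larger than $1/(2b^2)$. The number of clusters is $\hat K$. The rank of a slice's cluster is its provisional group, and all other slices are assigned to group 1. The estimate $\hat\beta_k$ is a score from cluster $k+1$ minus a score from cluster $k$.

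Finally, label a fresh sample of size $n'$ with the provisional groups. For each $k<\hat K$, use a linear program to find $(\hat\omega_k,\hat\gamma_k)$ separating the labels above $k$ from the others. Put $\hat g(x)=1+\sum_k1\{\hat\omega_k^Tx\ge\hat\gamma_k\}$.

## 3 Consistency in Polynomial Time

We assume the following.

**A1** Almost surely, $1\{\omega_1^TX\ge\gamma_1\}\ge\cdots\ge1\{\omega_{K-1}^TX\ge\gamma_{K-1}\}$.

**A2** $C$ is independent of $T$ given $X$, $C\le\tau$, and $P(C=\tau|X)\ge\kappa>0$ almost surely.

**A3** For a known $b\ge2$, each of $\theta_1$, $S_K$, $\theta_{k+1}-\theta_k$, $P\{g(X)=k\}$ and $\kappa-\kappa^*$ is at least $1/b$.

Assumption A2 is the usual positivity condition of survival analysis. Assumption A3 only quantifies the problem: every model with $\kappa>\kappa^*$ and groups of positive probability satisfies it for some $b$. Nothing further is required of $X$. It may be discrete or heavy-tailed, and it may have mass arbitrarily close to the hyperplanes. The baseline hazard need not be smooth.

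**Theorem 1** (Above the threshold)**.** *Under Model* (1) *and A1–A3, let $0<\epsilon<1$. With suitable $\epsilon_0$ and $n'$, the estimator uses a number of observations and operations polynomial in $p$, $b$ and $1/\epsilon$, followed by $\hat K-1$ linear programs. With probability at least $1-\epsilon$,*

$$\hat K=K,\qquad P\{\hat g(X)\ne g(X)\}\le\epsilon,\qquad\max_k|\hat\beta_k-\beta_k|\le\epsilon.$$

*The degree of the polynomial does not depend on $K$.*

The proof uses three lemmas. Write $P_B$, $E_B$ and $\mathrm{Cov}_B$ for population quantities conditional on $X\in B$. The first lemma describes the output of Section 2.2 and is proved in Appendix A.

**Lemma 1.** *There is a batch size polynomial in $(d+1)^D$, $\eta^{-m}$, $1/\zeta$ and $1/\epsilon$ for which the following holds with probability at least $1-\epsilon/4$. The iteration stops after at most $6m/\xi^2$ updates. The slices not retained in the last round have total probability at most $3\eta$. Every retained slice satisfies*

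$$E_B(v^Tu_B)^2\ge\frac1{4d}\quad\text{for all unit vectors }v, \tag{4}$$

$$\big|E_B\{(\mu_i-f_i)f_ju_B^\alpha\}\big|\le\zeta\quad\text{for all }1\le i\le m,\ 0\le j\le m,\ |\alpha|\le D. \tag{5}$$

From now on we work on this event.

**Lemma 2.** *For every retained slice $B$ and every halfspace $H=\{x:w^T\bar x\ge0\}$, there is a function $W$ such that*

$$|W|\le1,\qquad E_BW^2\ge\frac1{4d},\qquad W\ge0\text{ on }H,\qquad W\le0\text{ off }H.$$

*Both $W$ and $W^2$ can be written as polynomials in $u_B$ of degree at most two, with absolute coefficients summing to at most $d$. Moreover,*

$$|E_B\mu_i-y_i^B|\le2\eta,\qquad|\mathrm{Cov}_B(\mu_i,W^l)|\le4d\eta\quad(l=1,2). \tag{6}$$

*Proof.* Let $V$ and $M$ be as in (3). If $w$ is not orthogonal to $V$, then on $V$ the form $w^T\bar x$ is a positive multiple of $v^TM\bar x$ for some unit vector $v$. Take $W=v^Tu_B$, and use (4) and $\|v\|_1^2\le d$. If $w$ is orthogonal to $V$, then $\bar x\in V$ implies $x\in H$. Take $W=\|u_B\|^2=1\{\bar x\in V\}$, for which $W^2=W$.

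The first bound in (6) follows from (5), since $|f_i-y_i^B|\le\eta$ on $B$. Likewise $|E_B\{(\mu_i-y_i^B)W^l\}|\le d\zeta+\eta$. The covariance is therefore at most $d\zeta+3\eta\le4d\eta$ in absolute value. □

The next lemma is the main step. The first moment shows that nearly all the mass of $W^2$ comes from one group. Other groups could still be present, lying extremely close to the hyperplane. The second moment excludes this, provided some contrast vanishes on one group and is positive on all the others. Write $\theta(x)=\theta_{g(x)}$.

**Lemma 3.** *Assume A1, and let $\theta_1<\cdots<\theta_K$ lie in $[0,b]$ with gaps at least $1/b$. Let $r$ be a function with $b^{-2}\le r\le1$. For each $k$, let $\Psi_k$ be a function that is zero on group $k$ and lies in $[a,1]$ on the other groups, where $a>0$. Suppose that on a retained slice $B$, for every $W$ of Lemma 2, the covariances*

$$\mathrm{Cov}_B(r,W),\qquad\mathrm{Cov}_B(\theta r,W),\qquad\mathrm{Cov}_B(\Psi_k,W^2)$$

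*are at most $\Delta$ in absolute value. Then $P_B(g\ne k)\le20b^4d\Delta/a$ for some $k$.*

*Proof.* We may assume $K\ge2$. Put $\bar\theta=E_B(\theta r)/E_Br$, and choose $j$ with $\theta_j\le\bar\theta\le\theta_{j+1}$. Let $W$ correspond to the $j$th halfspace. By A1, $(\theta-\bar\theta)W\ge0$ almost surely. Since $(\theta-\bar\theta)r$ has mean zero on $B$,

$$E_B\{|\theta-\bar\theta|\,r\,|W|\}=\mathrm{Cov}_B(\theta r,W)-\bar\theta\,\mathrm{Cov}_B(r,W)\le2b\Delta.$$

Let $\theta_k$ be a value nearest to $\bar\theta$. Outside group $k$ we have $|\theta-\bar\theta|\ge1/(2b)$. Hence

$$E_B(\Psi_kW^2)\le E_B(1\{g\ne k\}|W|)\le4b^4\Delta.$$

The bound on the third covariance now gives

$$\frac{a\,P_B(g\ne k)}{4d}\le E_B\Psi_k\;E_BW^2\le5b^4\Delta.\qquad\square$$

*Proof of Theorem 1.* Put $R(t,x)=P(Y\ge t|X=x)$. By A2 and A3, $b^{-2}\le R\le1$ on $[0,\tau]$ and $1/b\le\theta\le b$. There are five steps.

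1\) *The windows.* The measure $P(Y\in dt,\delta=1)$ has density $E\{\theta(X)R(t,X)\}\in[b^{-3},b]$ with respect to $d\Lambda$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a pilot sample of polynomial size ensures two things with probability at least $1-\epsilon/4$. Each interval has event probability within a factor of two of $P(\delta=1)/J^2$. Also, the probability that $Y$ falls in each interval is estimated to within $1/J$. Writing $\ell_i=\int_{I_i}d\Lambda$, we obtain

$$P(Y\in I_i)\le2\nu^2,\qquad\ell_i\ge\frac{\nu^4}{2b^4},\qquad\Lambda(t_1)-\Lambda(t_0)\ge1-4b^3\nu^2. \tag{7}$$

2\) *Covariances on a kept slice.* Let $r_i(x)=R(t_i,x)$ for $i=0,1$, so that $(\mu_1,\mu_2)=(r_0,r_1)$. Conditional independence gives $\mu_{3+i}(x)=\theta(x)\int_{I_i}R(t,x)\,d\Lambda(t)$. For $t\in I_i$ we have $0\le r_i(x)-R(t,x)\le\mu_5(x)$. Therefore

$$|\mu_{3+i}/\ell_i-\theta r_i|\le b\mu_5. \tag{8}$$

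By (6), a kept slice has $E_B\mu_5\le2\nu$, and a retained slice that is not kept has $E_B\mu_5\ge\nu/2$. Since $E\mu_5\le4\nu^2$, the slices that are not kept have total probability at most $8\nu+3\eta\le9\nu$.

On a kept slice, (6)–(8) show that for $F\in\{r_0,r_1,\theta r_0,\theta r_1\}$ and $l=1,2$,

$$|\mathrm{Cov}_B(F,W^l)|\le8b^4\nu+4b\nu\le9b^4\nu. \tag{9}$$

3\) *The contrasts.* This is where the threshold enters. We have

$$\frac{r_1(x)}{r_0(x)}=\exp[-\theta(x)\{\Lambda(t_1)-\Lambda(t_0)\}]\,\frac{P(C\ge t_1|X=x)}{P(C\ge t_0|X=x)},$$

and the last factor lies in $[\kappa,1]$. Let $1<k<K$. If $g(x)<k$, then (2) and A3 give

$$r_1/r_0\ge\kappa S_{k-1}\ge S_{k+1}+b^{-2}.$$

If $g(x)>k$, then (7) gives

$$r_1/r_0\le S_{k+1}+4b^4\nu^2\le S_{k+1}+b^{-2}/2.$$

Put $c_k=S_{k+1}+3/(4b^2)$ for $1<k<K$, and put $c_1=2$ and $c_K=-1$. For every $k$, the difference $c_k-r_1/r_0$ has the sign of $\theta-\theta_k$ outside group $k$, and its absolute value there is at least $1/(4b^2)$. Hence

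$$\Psi_k=\frac{(\theta-\theta_k)(c_kr_0-r_1)}{3b}$$

vanishes on group $k$ and lies in $[1/(12b^6),1]$ elsewhere.

The function $\Psi_k$ is a linear combination of the four functions in (9), with absolute coefficients summing to at most two. Apply Lemma 3 with $r=r_0$ and $\Delta=18b^4\nu$. Every kept slice then has a group $k(B)$ with

$$P_B\{g\ne k(B)\}\le4320\,db^{14}\nu. \tag{10}$$

For $K=1$ this conclusion is trivial.

4\) *The number of groups.* By (6)–(8) and (10),

$$y_1^B=E_Br_0+O(\eta),\qquad y_3^B/\ell_0=\theta_{k(B)}E_Br_0+O(db^{15}\nu),$$

with absolute implied constants. Since $\theta_{k(B)}E_Br_0\ge b^{-3}$, the score of $B$ differs from $\log(\ell_0\theta_{k(B)})$ by $O(db^{18}\nu)$. For large $C_0$ this is at most $\epsilon_0/(8b^2)$.

On the other hand, $\beta_k=\log(\theta_{k+1}/\theta_k)\ge b^{-2}$. So two kept slices fall in the same cluster exactly when they have the same $k(B)$.

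The patients who lie outside the kept slices, or whose group differs from $k(B)$, have total probability at most $9\nu+4320\,db^{14}\nu<\epsilon_0/b$. By A3, every group must therefore occur as some $k(B)$. It follows that $\hat K=K$, the provisional classifier has error at most $\epsilon_0$, and $|\hat\beta_k-\beta_k|\le\epsilon_0$.

5\) *The hyperplanes.* Take $n'=\lceil C_1(bd/\epsilon)\log(b/\epsilon)\rceil$, with $C_1$ a large absolute constant, and take $\epsilon_0=\epsilon/(4n')$. With probability at least $1-\epsilon/4$, all $n'$ provisional labels are correct, so the linear programs are feasible. By the Vapnik–Chervonenkis bound for consistent classifiers, with probability at least $1-\epsilon/4$ each resulting halfspace has error at most $\epsilon/b$. Since $K\le b$, the theorem follows. □

## 4 Hardness at and below the Threshold

Nothing changes statistically at $\kappa^*$. Fix the hazards and any $\kappa>0$. The bounded variable $\delta-\frac12(\theta_k+\theta_{k+1})\Lambda(Y)$ has conditional mean

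$$\{\theta(x)-\tfrac12(\theta_k+\theta_{k+1})\}\,E\{\Lambda(Y)|X=x\}.$$

This mean is bounded away from zero and is positive exactly when $g(x)>k$. Maximizing the sample sum of the variable over halfspaces therefore recovers the $k$th halfspace with error $O_P(\sqrt{p/n})$. The obstruction is computational.

Let $\chi$ be the normal distribution with mean zero and variance $N$, rounded to the nearest integer. The Learning With Errors (LWE) problem with dimension $N$ and prime modulus $q$ has a secret $s\sim\chi^N$. One must distinguish independent pairs

$$(a,\ a^Ts+e\bmod q),\qquad a\text{ uniform on }\mathbb Z_q^N,\quad e\sim\chi,$$

from independent uniform elements of $\mathbb Z_q^{N+1}$.

**LWE assumption.** For every polynomially bounded sequence of primes $q=q(N)$, no randomized polynomial-time algorithm distinguishes the two cases with constant advantage.

A violation would give polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP within polynomial factors in the worst case (Regev, 2009). The reduction to secrets drawn from $\chi^N$ is due to Applebaum et al. (2009).

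Below, an algorithm may return any classifier that can be evaluated in polynomial time.

**Theorem 2** (At and below the threshold)**.** *Fix $K\ge3$, rational $0<\theta_1<\cdots<\theta_K$, a constant baseline hazard, $\kappa\le\kappa^*$ and $c>0$. Under the LWE assumption, no algorithm with sample size and running time polynomial in $p$ attains*

$$P\{\hat g(X)\ne g(X)\}\le p^{-c}$$

*with probability at least $2/3$ on all instances of Model* (1) *satisfying A1 and A2. This remains true if every group has probability at least $1/(2K)$, censoring depends on $X$ only through $g(X)$, and the survival and censoring distributions of all groups are known.*

We deduce this from a statement about an arbitrary surrogate $O$ whose law given $X$ is $Q_{g(X)}$. The laws $Q_1,\ldots,Q_K$ are fixed, distinct distributions on a Euclidean space. In hardness statements, we assume that they and any mixing weights can be sampled to any precision in polynomial time.

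**Proposition 1.** *Suppose $Q_k=\sum_{l\ne k}\pi_lQ_l$ for some $k$ and some probability vector $\pi$, and let $c>0$. Under the LWE assumption, no polynomial-time algorithm attains error at most $p^{-c}$ with probability at least $2/3$ on all instances that satisfy A1 and have group probabilities at least $1/(2K)$.*

The construction places the covariates near a hidden family of parallel hyperplanes and records the group in a tiny displacement. It then multiplies the covariate vector by a random scalar. The displacement survives on the hyperplane through the origin and is erased on all the others. Where it is erased, the surrogate has the law $Q_k$.

*Proof.* Suppose such an algorithm exists. We may assume $c\le1$. Given $N$, take $p=\lceil N^{3/c}\rceil$ and let $n$ be the algorithm's sample size. Choose a prime $q$ between $(n+N^5)^2N^8$ and twice that number, and put $\alpha=q^{-1/2}$. Then $q$ is polynomial in $N$, and

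$$(n+N^5)N^3\alpha\le1/N. \tag{11}$$

Throughout, $N$ is large, and constants may depend on $K$ and $\pi$. Except with exponentially small probability, all coordinates of $s$ and all errors used have absolute value at most $N$. Fix such an $s$, and put $\bar s=(-s,1)$ and $\mathcal Q=[-\frac12,\frac12)^{N+1}$.

1\) *The transformation.* Given an input $(a,a')\in\mathbb Z_q^{N+1}$, draw $l\sim\pi$. Given $l$, draw independently $O\sim Q_l$, an offset $t$ uniform on $[8^l\alpha,2\cdot8^l\alpha]$, a vector $U$ uniform on $[0,1)^{N+1}$, and $U_0$ uniform on $[0,1]$. Set

$$v=\frac{(a,a')+U}{q}+(0,\ldots,0,t)\pmod 1,\qquad x=2^{U_0}v,$$

where $v$ is represented in $\mathcal Q$.

If the input is uniform, then $v$ is uniform on $\mathcal Q$ whatever the value of $t$. In that case $x$ is independent of $l$.

If the input is an LWE pair, then $v'=(v_1,\ldots,v_N)$ is uniform and

$$\bar s^Tv\equiv t+(e+\bar s^TU)/q\pmod 1.$$

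The second term has absolute value at most $2N^2\alpha^2$. Conditionally on $(a,U,e,l)$, it shifts a uniform variable whose range has length at least $\alpha$. Deleting it therefore changes the joint law of $(l,O,v)$ by at most $2N^2\alpha$ in total variation.

Call the resulting law *ideal*. Under it, $v'$ is uniform and independent of $(l,t)$, and $\bar s^Tv=j+t$ for an integer $j$ with $|j|\le N^2$. Call a point *central* if $j=0$.

A point is central whenever $|s^Tv'|<1/4$. The variable $s^Tv'$ is symmetric, unimodal and bounded by $N^2/2$ in absolute value. Consequently

$$P(\text{central}\mid l)\ge1/(2N^2). \tag{12}$$

2\) *Scaling erases the offset when $j\ne0$.* Give each hyperplane $\{\bar s^Tv=y\}$ the measure that projects to Lebesgue measure in $v'$, and let $\sigma_y$ be its restriction to $\mathcal Q$. Each $\sigma_y$ has mass at most one. Given $t$, the ideal law of $v$ is $\sum_j\sigma_{j+t}$. Let $\mathcal D\sigma$ be the image of a measure $\sigma$ under multiplication by an independent factor $2^{U_0}$. We claim that

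$$\|\mathcal D\sigma_{j+t}-\mathcal D\sigma_j\|_{TV}=O(N\alpha)\qquad(j\ne0). \tag{13}$$

Put $\lambda=j/(j+t)=1+O(\alpha)$. The laws of $U_0$ and $U_0+\log_2\lambda$ differ by $O(\alpha)$ in total variation. At that cost, we may multiply $v$ by $\lambda$ before applying $\mathcal D$. This carries $\sigma_{j+t}$ to a measure on the hyperplane $\{\bar s^Tv=j\}$ with density $\lambda^{-N}1\{v\in\lambda\mathcal Q\}$. The density of $\sigma_j$ is $1\{v\in\mathcal Q\}$.

Now $\lambda^{-N}=1+O(N\alpha)$. The two indicators differ only at points of $\mathcal Q\cup\lambda\mathcal Q$ having a coordinate within $O(\alpha)$ of $\pm\frac12$. For each of the first $N$ coordinates, these points have measure $O(\alpha)$. The last coordinate equals $j+s^Tv'$. It is either a constant integer or has slope at least one in absolute value in some coordinate of $v'$. It too contributes $O(\alpha)$, which proves (13).

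Sum (13) over $j$ and average over $t$. For each $l$, the noncentral part of the law of $x$ is within $O(N^3\alpha)$ of $\sigma^*=\sum_{j\ne0}\mathcal D\sigma_j$, which does not depend on $l$. The noncentral part of the law of $(x,O)$ is thus within $O(N^3\alpha)$ of

$$\sigma^*\otimes\sum_{l\ne k}\pi_lQ_l=\sigma^*\otimes Q_k. \tag{14}$$

3\) *The hyperplanes.* Round the coordinates of $x$ to multiples of $1/q$, and let $z=\bar s^Tx$ for the rounded vector. Rounding changes $z$ by at most $\alpha$. A central point has $8^l\alpha-\alpha\le z\le4\cdot8^l\alpha+\alpha$, while a noncentral point has $|z|>1/2$. For $1\le i<K$, define

$$P_i=\begin{cases}(z-6\cdot8^i\alpha)(\frac12+z),&i<k,\\[2pt](z-6\cdot8^i\alpha)(\frac12-z),&i\ge k.\end{cases}$$

Let $X$ list the coordinates of $x$ and all their products of degree two. Each $P_i$ is affine in $X$. At a central point, $P_i\ge0$ exactly when $i<l$. At a noncentral point, $P_i\ge0$ exactly when $i<k$. So A1 holds, with $g(X)=l$ at central points and $g(X)=k$ at all others.

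To balance the groups, append $K$ coordinates that vanish on these points. With probability $1/2$, generate an auxiliary patient instead. This patient has $x=0$, a uniformly chosen group $l$ whose indicator vector fills the new coordinates, and $O\sim Q_l$. Add to $P_i$ the linear function of the new coordinates that equals $1$ for $l>i$ and $-1$ for $l\le i$. Auxiliary patients are then assigned to their own groups, and every group has probability at least $1/(2K)$. Finally, pad $X$ with zeros to dimension $p$.

Let $P_s$ be the model with this ideal distribution of $X$ and with $O|X\sim Q_{g(X)}$ exactly. At central and auxiliary points the construction already has this conditional law. By Step 1 and (14), each generated observation is within $O(N^3\alpha)$ of $P_s$ in total variation. By (11), a generated sample of size $n$ is within $o(1)$ of a sample from $P_s$.

The construction never uses $s$. Its rounded output can be sampled with exponentially small error from polynomially many random bits.

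4\) *The distinguisher.* Run the algorithm on $n$ generated observations to obtain $\hat g$. Since the laws are distinct, some $l^*$ has $0<\pi_{l^*}<1$. Use $N^5$ further inputs, with no auxiliary patients, to estimate

$$\Gamma=E\big[1\{\hat g(X)=l^*\}\,(1\{l=l^*\}-\pi_{l^*})\big].$$

The estimation error is $O_P(N^{-5/2})$.

For uniform inputs, $X$ is independent of $l$, so $\Gamma=0$. For LWE inputs, $\hat g$ has error at most $N^{-3}$ under $P_s$ with probability at least $2/3-o(1)$. Under the ideal law, $g(X)=l^*$ exactly when the point is central and $l=l^*$. Hence (12) gives

$$\Gamma\ge\frac{\pi_{l^*}(1-\pi_{l^*})}{2N^2}-2N^{-3}-O(N^2\alpha).$$

Comparing the estimate with $\pi_{l^*}(1-\pi_{l^*})/(4N^2)$ distinguishes the two cases with advantage $2/3-o(1)$. This contradicts the LWE assumption. □

*Proof of Theorem 2.* Choose $k$ attaining the maximum in (2). For $l\in\{k-1,k,k+1\}$, let group $l$ have cumulative censoring hazard $(\theta_{k+1}-\theta_l)\Lambda(t)$ before $\tau$. Let the other groups have no censoring before $\tau$. Then

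$$P(C=\tau|X)\ge e^{-(\theta_{k+1}-\theta_{k-1})}=\kappa^*\ge\kappa,$$

so A2 holds.

In all three groups, $P(Y\ge t)=e^{-\theta_{k+1}\Lambda(t)}$ for $t\le\tau$. Given $Y=t<\tau$, a patient in group $l$ has $\delta=1$ with probability $\theta_l/\theta_{k+1}$. The law $Q_l$ of $(Y,\delta)$ is therefore affine in $\theta_l$, and

$$Q_k=\frac{\theta_{k+1}-\theta_k}{\theta_{k+1}-\theta_{k-1}}\,Q_{k-1}+\frac{\theta_k-\theta_{k-1}}{\theta_{k+1}-\theta_{k-1}}\,Q_{k+1}.$$

The $K$ laws are distinct because their hazards are. Proposition 1 now applies. □

The reduction is quantitative. Suppose that for some $a\in(0,1)$, LWE requires time $2^{N^a}$ whenever $q\le2^{N^a}$. Taking $p=N^3$ shows that error $1/p$ requires time $\exp(p^{a'})$ for some $a'>0$. Taking $p=\lceil2^{N^{a/2}}\rceil$ shows that polynomial-time methods cannot even reach error $(\log_2p)^{-6/a}$.

## 5 Other Surrogates and Unordered Groups

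Call a grouping *pairwise separable* if, for any two groups, some closed halfspace almost surely contains one and misses the other. Ordered groups are pairwise separable. So are the classes of a multi-class linear classifier, the leaves of a tree with linear splits, and the cells of a hyperplane arrangement.

Call a problem *tractable* if, for every covariate distribution, error $\epsilon$ can be attained with probability $1-\epsilon$ using time and sample size polynomial in $p$ and $1/\epsilon$. The negative statements below assume LWE.

**Theorem 3** (General surrogates)**.** *Let $O|X\sim Q_{g(X)}$, with $Q_1,\ldots,Q_K$ fixed and distinct.*

*(a) Suppose the groups are ordered and some bounded statistic has strictly increasing means under $Q_1,\ldots,Q_K$. The problem is tractable if and only if no $Q_k$ is a mixture of the others.*

*(b) Suppose the groups are pairwise separable. The problem is tractable if the $Q_k$ are linearly independent. For $K=3$ this condition is also necessary.*

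For example, ordered groups can be learned from a Gaussian surrogate with common variance and increasing means. Three ordered groups cannot be learned efficiently from a binary surrogate, whatever its three distinct success probabilities. With known laws, the sufficiency in (b) can also be obtained by inverting the noise in a statistical query algorithm. The proof below shows that neither the laws nor $K$ need be known.

*Proof.* Both necessity statements follow from Proposition 1. For (b), note that a linear relation among three distinct probability laws has three nonzero coefficients summing to zero. One law is then a mixture of the other two.

For sufficiency, let $\mu^{(k)}$ be the mean of $\phi$ under $Q_k$. Rectangles determine signed measures, and $\mathbb R^K$ is finite-dimensional. We can therefore take for $\phi$ finitely many indicators of rectangles such that the vectors $(1,\mu^{(k)})$ satisfy exactly the same linear relations as the $Q_k$. Run Section 2.2 with $D=2$.

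(a) The mean of the ordering statistic in group $k$ is an affine function of $\mu^{(k)}$. After a shift, use it as $\theta_k$ in Lemma 3, with $r\equiv1$ and $b$ a large constant. By hypothesis, each $\mu^{(k)}$ lies outside the convex hull of the others. Some affine function therefore vanishes at $\mu^{(k)}$ and lies in $(0,1]$ at the others. Composing it with $\mu$ gives $\Psi_k$.

Take $\zeta=\eta$. By (6), Lemma 3 applies with $\Delta=O(d\eta)$, so every retained slice has $P_B(g\ne k)=O(d^2\eta)$ for some $k$. Let $\eta$ be a small multiple of $\epsilon/d^2$, and label each slice by the $\mu^{(k)}$ nearest to $y^B$.

(b) There are affine functions $A_k$ with $A_k(\mu^{(l)})=1\{k=l\}$. Let $L\ge1$ bound the sum of the absolute coefficients of each. Take $1/\eta=\lceil30mL^2/\epsilon\rceil$ and $\zeta=\eta^2/(13d^2)$. Write $a_k=A_k(f)$ and $1_k=1\{g=k\}=A_k(\mu)$. By (5), $|a_k-P_B(g=k)|\le2L\eta$ throughout a retained slice $B$.

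Suppose two groups $k$ and $l$ both have conditional probability at least $3L\eta$ in $B$. Then $a_k,a_l\ge L\eta$ on $B$. Take $W$ from Lemma 2, naming the groups so that $W\ge0$ on group $k$ and $W\le0$ on group $l$. By (5),

$$|E_B\{(1_k-a_k)a_lW^j\}|\le L^2d\zeta\qquad(j=1,2),$$

and the same holds with $k$ and $l$ exchanged. Since $W^2\le W$ on group $k$,

$$\frac{L^2\eta^2}{4d}\le E_B(a_ka_lW^2)\le E_B(1_ka_lW)+L^2d\zeta\le E_B(1_la_kW)+3L^2d\zeta\le3L^2d\zeta.$$

This contradicts the choice of $\zeta$.

Since $K\le m+1$, each retained slice thus has a group $k$ with $P_B(g\ne k)\le3mL\eta$. It follows that $\|y^B-\mu^{(k)}\|_\infty\le5mL\eta\le1/(6L)$. Distinct group means are at least $1/L$ apart in this norm. Joining the slices whose corners are within $1/(2L)$ therefore recovers the groups, up to their names, with error at most $3\eta+3mL\eta\le\epsilon$. When the laws are known, the nearest $\mu^{(k)}$ supplies the names. □

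The procedure in (b) needs only the features and the bound $L$. It recovers $K$ whenever every group has probability greater than $\epsilon$. Its cost is $(mL/\epsilon)^{O(m)}$ times a polynomial in $p$ of fixed degree.

In particular, it applies to pairwise separable groups with distinct proportional hazards when censoring is independent of $X$. One may use the features $1\{Y\ge t_i\}$ at any $m\ge K-1$ times with $0<\Lambda(t_1)<\cdots<\Lambda(t_m)\le1$. The group means are affinely independent because a nonzero combination of $K$ distinct exponentials has at most $K-1$ real zeros.

Unordered groups also tolerate arbitrary censoring if there is little enough of it. The following result is proved in Appendix B.

**Theorem 4** (Unordered groups under light censoring)**.** *Let the groups be pairwise separable, with fixed, known cumulative hazards $\theta_k\Lambda$ and distinct $\theta_k$. There is a $\kappa_0<1$, depending only on the $\theta_k$, with the following property. Under A2 with $\kappa\ge\kappa_0$, error $\epsilon$ can be attained with probability $1-\epsilon$ using time and sample size $\exp\{O(\log^2(p+1)\log(2/\epsilon))\}$.*

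## 6 Discussion

For ordered risk groups, the extension requested by Wei and Kosorok (2013b) can be carried out in polynomial time exactly when $\kappa>\kappa^*$, assuming LWE. The threshold involves only the groups' survival probabilities and the follow-up probability, which can be considered when a study is designed. With $K=3$, the hard instance is also a three-class linear classifier, a survival tree with three leaves, and an adaptive index model with two linear rules. The lower bound therefore applies to each of these extensions of the two-group model.

The results have limits. The polynomial in Theorem 1 has high degree, and we do not claim that the stated tuning is practical or that its statistical rate is optimal. Theorem 2 is a worst-case statement about the covariate distribution, so particular designs may be easy below the threshold. It also leaves open whether a fixed constant error can be reached there in polynomial time.

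For unordered groups the picture is incomplete. Theorems 2 and 4 leave a gap between $\kappa^*$ and $\kappa_0$, and Theorem 4 gives only quasi-polynomial time. Theorem 3 does not settle four or more unordered groups whose surrogate laws are linearly dependent although none is a mixture of the others.

## A Proof of Lemma 1

Condition on the earlier rounds, so that $f$ is fixed. By Hoeffding's inequality, a first batch of polynomial size estimates all $\eta^{-m}$ slice probabilities to within $\rho$. Retained slices then have probability at least $\rho$. The other slices have total probability at most $3\rho\eta^{-m}=3\eta$.

For a function $u$ of the form (3), the superlevel sets of $(v^Tu)^2$ are intersections of a subspace with a quadratic region in $\bar x$. These sets form a class of Vapnik–Chervonenkis dimension $O(d^2)$. Integrating the uniform bound over levels shows that polynomially many points of a slice estimate $E_B(v^Tu)^2$ to within $1/(4d)$, uniformly in $V$, $M$ and $v$. Together with the sample bound of Section 2.1, this gives (4).

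There are at most $m(m+1)(d+1)^D\eta^{-m}$ pairs $(\psi,i)$, and $|\psi|\le1$. A second batch of polynomial size estimates every $c=E\{\psi(\mu_i-f_i)\}$ to within $\xi/4$. Truncation to $[0,1]$ cannot increase the distance to $\mu_i$. Each update therefore decreases $E\|\mu-f\|^2$ by at least

$$2\hat cc-\hat c^2\ge|\hat c|\,(|\hat c|-\xi/2)\ge3\xi^2/16.$$

The initial value is at most $m$, so there are at most $6m/\xi^2$ updates. At termination every $|c|$ is at most $\xi$. Dividing by $P(X\in B)\ge\rho$ gives (5).

The batch sizes depend only logarithmically on the permitted failure probability. A union bound over the first $6m/\xi^2+1$ rounds completes the proof. □

## B Proof of Theorem 4

Constants in this appendix depend only on $\theta_1,\ldots,\theta_K$.

1\) *Features.* The functions $e^{-\theta_js}$ are linearly independent on $[0,1]$. Choose linear combinations $a_l$ of them with $\int_0^1a_l(s)e^{-\theta_js}ds=1\{j=l\}$. For $k\ne l$, put

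$$\phi_{kl}=\frac{\delta\,a_l(\Lambda(Y))-\theta_k\int_0^{\Lambda(Y)}a_l(s)\,ds}{\theta_l-\theta_k}.$$

On group $j$, its conditional mean is

$$\mu_{kl}(x)=\frac{\theta_j-\theta_k}{\theta_l-\theta_k}\int_0^\tau a_l(\Lambda(t))\,e^{-\theta_j\Lambda(t)}P(C\ge t|X=x)\,d\Lambda(t).$$

This is exactly zero when $j=k$. Otherwise it differs from $1\{j=l\}$ by $O(1-\kappa)$. Choose $\kappa_0$ so that the difference is at most $1/(4K)$. Then $\Psi_k=\sum_{l\ne k}\mu_{kl}$ vanishes on group $k$ and is at least $1/2$ elsewhere.

Rescale the features to $[0,1]$, and run Section 2.2 with $\eta$ a small multiple of $\epsilon$ and with

$$L=\lceil\log_4(36d)\rceil,\quad s=\lceil\log_9(3/\eta)\rceil,\quad D=4s(L+1),\quad\zeta=\eta\,(1+2^Ld)^{-2s(L+1)}.$$

Lemma 1 gives the stated cost.

2\) *Reweighting removes one of any two groups.* Fix a retained slice $B$ and two groups, and take the corresponding $W$ from Lemma 2. We use the polynomial of Newman (1964), in the dyadic form of Beigel et al. (1995):

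$$F(w)=\prod_{i=0}^L(1+2^iw)^{2s}.$$

For $0\le w\le2^{-L}$ we have $F(-w)\le1$. For $2^{-L}\le w\le1$, some $2^iw$ lies in $[1,2]$, so $F(-w)\le9^{-s}F(w)$. By Jensen's inequality, $E_BF(|W|)\ge(4^LE_BW^2)^s\ge9^s$.

Replace $W$ by $-W$ if necessary, so that $Z=E_BF(W)\ge E_BF(-W)$. Then $Z\ge9^s/2$, and

$$E_B\{F(W)1\{W\le0\}\}\le1+9^{-s}Z\le\eta Z.$$

One of the two groups lies in $\{W\le0\}$. It therefore has probability at most $\eta$ under the law $dP'=F(W)\,dP_B/Z$.

The function $F(W)$ is a polynomial in $u_B$ of degree at most $D$, with absolute coefficients summing to at most $\eta/\zeta$. Also $Z\ge1$, and each coordinate of $f$ varies by at most $\eta$ on $B$. By (5), all feature means under $P'$ and $P_B$ agree to within $O(\eta)$.

3\) *Each slice is nearly pure.* Step 2 applies to every pair of groups, so at most one group cannot be removed in this way. Choose $k$ such that every $l\ne k$ can be removed. For the law $P'$ that removes $l$,

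$$E_B\mu_{kl}\le P'(g=l)+\frac{P'(g\ne k)}{4K}+O(\eta)\le\frac{E'\Psi_k}{2K}+O(\eta)\le\frac{E_B\Psi_k}{2K}+O(\eta).$$

Summing over $l\ne k$ gives $E_B\Psi_k=O(\eta)$.

By (6), the corner $y^B$ determines every $E_B\Psi_j$ to within $O(\eta)$. Label the slice by the index $j$ with the smallest such estimate. Then $P_B(g\ne j)\le2E_B\Psi_j=O(\eta)$. The slices that are not retained have total probability at most $3\eta$, so the overall error is at most $\epsilon$. □
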